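# A SHORT PROOF OF THE ORDER-DEPENDENT STABILITY BOUND FOR IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization gap of a causal linear-attention transformer on $k$ demonstrations is at most $\beta_\sigma+(1+2k\beta_\sigma)\sqrt{\ln(2/\alpha)/(2k)}$ with probability $1-\alpha$, where $\beta_\sigma$ depends on their order (Anonymous, 2027, Theorem 4). The known proof combines a ghost-sample lemma, McDiarmid's inequality and Minkowski's inequality. We replace all three by one covariance estimate under an exponentially tilted law. The resulting proof uses no martingale and cites no concentration inequality: it needs only differentiation, Cauchy–Schwarz and Markov's inequality. It also proves more (Theorem 2). The factor $1+2k\beta_\sigma$ improves to its square root, and the quadratic mean $\beta_\sigma$ of the slot sensitivities improves to their arithmetic mean.

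## 1 INTRODUCTION

A causal mask gives early demonstrations more routes to the query than late ones. Anonymous (2027), called the *source paper* below, quantifies this by a sensitivity $\delta_p$ for each slot $p$ of an ordering $\sigma$. With $\beta_\sigma$ the quadratic mean of the $\delta_p$, its main theorem states that, with probability at least $1-\alpha$,

$$|\bar R-\hat R|\;\le\;\beta_\sigma+(1+2k\beta_\sigma)\sqrt{\frac{\ln(2/\alpha)}{2k}}. \tag{1}$$

The proof follows Bousquet & Elisseeff (2002) in treating the mean and the fluctuations of the gap separately. A ghost sample controls the mean. McDiarmid's inequality, itself proved by a martingale argument, controls the fluctuations.

We show that it is enough to compute the mean, provided this is done under a tilted law. Let $T=k(\bar R-\hat R)=\sum_p g_p$, where $g_p$ is the contribution of slot $p$, and let $\mathbb E_\lambda$ be expectation after reweighting by $e^{\lambda T}$. A computation in the single variable at slot $p$ gives

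$$|\mathbb E_\lambda\, g_p|\;\le\;\delta_p+\frac{|\lambda|}{4}\,(1+2k\delta_p). \tag{2}$$

Since $\sum_p\mathbb E_\lambda g_p$ is the derivative of $\ln\mathbb E e^{\lambda T}$, summing and integrating (2) yields the tail bound.

**Contributions.** We give (i) a self-contained proof of (1) whose probabilistic part is the single estimate (2) (§4.2, Appendix B), and (ii) a stronger bound from the same proof (Theorem 2). The deterministic calculation of $\delta_p$ is the source paper's argument in condensed form. It is proved in full so that none of that paper's lemmas is assumed (§4.1, Appendix A).

## 2 RELATED WORK

**Stability through bounded differences.** Bousquet & Elisseeff (2002) derived a bound of the form (1) from McDiarmid (1989), for identically distributed data and equal sensitivities. Their argument, as adapted in the source paper, is the simplest earlier proof of (1) that we know. Li et al. (2023) also combine transformer stability with martingale concentration. We keep the elementary bound on how far one example can move the gap, but use it differently.

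**Sharper stability bounds.** The closest work in method is Feldman & Vondrák (2018). For identically distributed data and a common sensitivity $\beta$, they prove the one-sided bound $8\sqrt{(2\beta+1/k)\ln(8/\alpha)}$. Following Bassily et al. (2016) and Steinke & Ullman (2017), they draw many datasets, select one with probability exponential in its gap, and use differential privacy of the selection. The square-root rate is theirs, as is the idea of proving it from the small effect of such weighting on any one example. Our proof can be read as tilting the sampling law in place of their selection. This removes the auxiliary datasets and gives the constants that (1) requires.

Feldman & Vondrák (2019) report other derivations of that rate. One, which they credit to Weinberger and Rakhlin and which we have not seen, bounds the moment generating function through a second-moment estimate. Better rates for large $k$ are due to Feldman & Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung & Nguyen (2026a;b). Those proofs are longer, and their stated bounds do not give (1) when $\beta$ is small.

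**Exponential tilting.** Bounding a variance under a tilted law is the standard proof of Hoeffding's lemma (Hoeffding, 1963). The covariance bound that we use, and reprove, is due to Grüss (1935). Controlling the derivative of a moment generating function one coordinate at a time is familiar from Stein's method for concentration (Chatterjee, 2007). Our contribution is the application of these devices to the individual terms of the gap, in the form (2).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

The setting is that of the source paper. All functions are assumed measurable.

**Prompt and sources.** The sample $S=(z_1,\dots,z_k)$ has independent entries $z_j=(x_j,y_j)\sim\mathcal D_j$, and the sources $\mathcal D_j$ may differ. A fixed permutation $\sigma$ puts $z_{\sigma(p)}$ in slot $p$, with initial representation $h_p^{(0)}=\phi(z_{\sigma(p)})$. Position $k+1$ holds a token determined by the query $x$. Let

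$$\eta_j:=\sup_{z,z'\in\operatorname{supp}\mathcal D_j}\|\phi(z)-\phi(z')\|.$$

Throughout, each demonstration ranges over the support of its own source, and test points range over the union of the supports.

**Causal linear attention.** Each of $L\ge1$ layers acts by

$$h_t^{(l+1)}=h_t^{(l)}+\frac1t\sum_{s=1}^t\langle W_Qh_t^{(l)},W_Kh_s^{(l)}\rangle\,W_Vh_s^{(l)}. \tag{3}$$

The weight matrices have operator norm at most $B$, and all representations have norm at most $R$. The prediction is a $G$-Lipschitz function of $h_{k+1}^{(L)}$. Put $\rho:=1+3B^3R^2$ and $\gamma:=2B^3R^2$.

**Risks.** The loss takes values in $[0,1]$ and is $C_\ell$-Lipschitz in the prediction. Write $F(S,z)$ for the loss at the test point $z=(x,y)$ when the prompt is $S$ in the order $\sigma$. The empirical and expected risks are

$$\hat R=\frac1k\sum_{j=1}^kF(S,z_j),\qquad \bar R=\frac1k\sum_{j=1}^k\mathbb E_{u\sim\mathcal D_j}F(S,u).$$

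**Stability coefficients.** Let $e_r$ be the elementary symmetric polynomial of degree $r$, with $e_0=1$. As in Equation (4) and Definition 3 of the source paper, set

$$W(p,k,L):=\frac1{k+1}\sum_{m=1}^{\min(L,\,k+1-p)}\binom Lm\rho^{L-m}\gamma^m\,e_{m-1}\Big(\frac1{p+1},\dots,\frac1k\Big), \tag{4}$$

$$\delta_p:=C_\ell\,G\,W(p,k,L)\,\eta_{\sigma(p)},\qquad \beta_\sigma:=\Big(\frac1k\sum_{p=1}^k\delta_p^2\Big)^{1/2}.$$

We also use $\bar\beta_\sigma:=\frac1k\sum_p\delta_p$, which is at most $\beta_\sigma$ by Cauchy–Schwarz.

**Problem.** Prove (1) from these assumptions for every $k$, $L$, $\sigma$ and $\alpha\in(0,1)$.

## 4 STABILITY UNDER EXPONENTIAL TILTING

§4.1 isolates the one property of the network that is needed, and §4.2 converts it into a tail bound.

### 4.1 Sensitivity of One Slot

**Proposition 1** (Slot Sensitivity; Anonymous, 2027)**.** *If $S$ and $S'$ differ only in the example placed at slot $p$, then $|F(S,z)-F(S',z)|\le\delta_p$ for every test point $z$.*

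The proof (Appendix A) reads (4) as the total weight of the walks along which a perturbation can travel from slot $p$ to the query.

### 4.2 The Generalization Bound

**Theorem 2** (Order-Dependent Bound, Square-Root Form)**.** *In the setting of §3, fix $\sigma$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$|\bar R-\hat R|\;\le\;\bar\beta_\sigma+\sqrt{1+2k\bar\beta_\sigma}\,\sqrt{\frac{\ln(2/\alpha)}{2k}}. \tag{5}$$

*In particular, (1) holds with probability at least $1-\alpha$.*

*Proof sketch (full proof in Appendix B).* Freeze every slot except $p$. Up to an error $\delta_p$, the tilted mean of $g_p$ is the amount by which tilting lowers the mean loss on the example at slot $p$. That mean loss changes at a rate equal to the covariance of the loss with $T$, which is at most $(1+2k\delta_p)/4$ in absolute value. This gives (2).

**Remark 1** (Origin of the Square Root)**.** Slot $p$ can move $T$ by at most $c_p=1+2k\delta_p$. McDiarmid's inequality charges $c_p^2$ for this, the scale of a variance of $T$. Our covariance pairs $T$ with a single loss in $[0,1]$, so the charge is only $c_p$.

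**Remark 2** (Scope)**.** Appendix B uses only independence, $0\le F\le1$ and the conclusion of Proposition 1. Hence (5) holds for any learning rule with loss in $[0,1]$ and any valid sensitivities $\delta_p$, including ones smaller than those given by (4).

## 5 COMPARISON WITH EARLIER PROOFS

**Ingredients.** Table 1 lists what each argument needs once the sensitivities are known. All three also use the bound on how far one example can move the gap.

Table 1: Steps from stability to a tail bound.

| Step | Bousquet & Elisseeff; source paper | Feldman & Vondrák (2018) | This paper |
|---|---|---|---|
| Mean | Separate ghost-sample lemma | Ghost-sample lemma under private selection | No separate step |
| Tail | McDiarmid (Doob martingale, Hoeffding's lemma, Markov) | Maximum over many datasets; privacy and accuracy of the exponential mechanism | One covariance bound, Markov |
| Unequal slots | Minkowski (source paper) | Not treated | Addition |
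| Yields (1) | Yes | No | Yes, and (5) |

**A step that cannot be avoided.** Take $B=0$, labels in $[0,1]$ and the loss $\ell(\hat y,y)=y$. Then $\beta_\sigma=0$, and (1) is Hoeffding's inequality with its sharp constant. Every proof of (1) must therefore prove or cite that inequality. In this case Appendix B reduces to the usual tilted-variance proof. The general case adds only two applications of Proposition 1.

**Constants.** At $k=5$ and $\alpha=0.05$, the right side of (1) is below $1$ only for $\beta_\sigma$ below about $0.056$. The right side of (5) is below $1$ for $\bar\beta_\sigma\le0.113$. Both remain vacuous at the values $\beta_\sigma\sim10^4$ that the source paper reports for trained models.

## 6 CONCLUSION

The order-dependent generalization bound follows from one estimate on the tilted mean of each slot's contribution to the gap. That estimate controls bias and fluctuations together and is linear in the slot sensitivity. This is why the proof is shorter and the bound is stronger.

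## A PROOF OF PROPOSITION 1 (SLOT SENSITIVITY)

Run the network on $S$ and $S'$ with the same query. Let $\varepsilon_t^{(l)}$ be the distance between the two values of $h_t^{(l)}$. Initially $\varepsilon_p^{(0)}\le\eta_{\sigma(p)}$, and $\varepsilon_t^{(0)}=0$ for $t\ne p$.

Each summand of (3) is a trilinear map of norm at most $B^3$, evaluated at $(h_t,h_s,h_s)$. Changing its three arguments one at a time gives

$$\varepsilon_t^{(l+1)}\;\le\;\varepsilon_t^{(l)}+\frac{B^3R^2}{t}\sum_{s\le t}\big(\varepsilon_t^{(l)}+2\varepsilon_s^{(l)}\big)\;\le\;\rho\,\varepsilon_t^{(l)}+\frac\gamma t\sum_{s<t}\varepsilon_s^{(l)}.$$

Consider walks that at each step either stay in place, with weight $\rho$, or jump to a later position $t$, with weight $\gamma/t$. Weights multiply along a walk. By induction on $l$, $\varepsilon_t^{(l)}$ is at most $\eta_{\sigma(p)}$ times the total weight of the $l$-step walks from $p$ to $t$.

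An $L$-step walk from $p$ to $k+1$ with $m$ jumps is specified by the $m$ steps at which it jumps and by its set $J\subseteq\{p+1,\dots,k\}$ of $m-1$ intermediate positions. Its weight is $\frac{\rho^{L-m}\gamma^m}{k+1}\prod_{t\in J}\frac1t$, and these weights sum to (4). Thus $\varepsilon_{k+1}^{(L)}\le W(p,k,L)\,\eta_{\sigma(p)}$. The readout and the loss multiply this by at most $C_\ell G$. ∎

## B PROOF OF THEOREM 2 (MAIN THEOREM)

Relabel the sources so that $z_p$ occupies slot $p$. This changes neither risk. Define

$$g_p(S):=\mathbb E_{u\sim\mathcal D_p}F(S,u)-F(S,z_p),\qquad T:=\sum_{p=1}^kg_p=k(\bar R-\hat R).$$

For $\lambda\in\mathbb R$, let $\mathbb E_\lambda X:=\mathbb E[Xe^{\lambda T}]/\mathbb E[e^{\lambda T}]$. The functions $F$, $g_p$ and $T$ are bounded, so we may differentiate under the expectation.

*Step 1 (one slot).* Fix $p$ and condition on the examples in all other slots. Write $S^u$ for the sample with $u$ in slot $p$. By independence, the conditional law of $z_p$ under $\mathbb E_\lambda$ is

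$$\mu_\lambda(du)\;\propto\;e^{\lambda T(S^u)}\,\mathcal D_p(du),\qquad\text{so that }\mu_0=\mathcal D_p.$$

Put $a(u):=F(S^u,u)\in[0,1]$. Then $F(S,z_p)=a(z_p)$, and Proposition 1 gives $|F(S,u)-a(u)|\le\delta_p$ for all values of $z_p$ and $u$. So $g_p(S)$ is within $\delta_p$ of $\mathbb E_{\mu_0}a-a(z_p)$. Averaging over $z_p\sim\mu_\lambda$,

$$|\mathbb E_{\mu_\lambda}g_p|\;\le\;\delta_p+|\mathbb E_{\mu_\lambda}a-\mathbb E_{\mu_0}a|. \tag{6}$$

As $z_p$ varies, Proposition 1 and $0\le F\le 1$ show that each $g_j$ with $j\ne p$ moves by at most $2\delta_p$, and $g_p$ by at most $\delta_p+1$. Hence $T$ stays in an interval of length $1+2k\delta_p$. A variable confined to an interval of length $c$ is within $c/2$ of its midpoint, so its standard deviation is at most $c/2$. The quotient rule and Cauchy–Schwarz now give

$$\Big|\frac{d}{d\lambda}\mathbb E_{\mu_\lambda}a\Big|=\big|\operatorname{Cov}_{\mu_\lambda}(a,T)\big|\;\le\;\frac12\cdot\frac{1+2k\delta_p}{2}.$$

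The last term of (6) is therefore at most $|\lambda|(1+2k\delta_p)/4$, whatever the other slots contain. Averaging over those slots under $\mathbb E_\lambda$ proves (2).

*Step 2 (sum and integrate).* Let $\psi(\lambda):=\ln\mathbb Ee^{\lambda T}$ and $\nu:=1+2k\bar\beta_\sigma$. We have $\psi(0)=0$ and $\psi'(\lambda)=\sum_p\mathbb E_\lambda g_p$. By (2), for all real $\lambda$,

$$|\psi'(\lambda)|\le k\bar\beta_\sigma+\frac{k\nu|\lambda|}{4},\qquad\text{hence}\qquad\psi(\lambda)\le k\bar\beta_\sigma|\lambda|+\frac{k\nu\lambda^2}{8}.$$

For $r>0$, apply Markov's inequality to $e^{\lambda T}$ and $e^{-\lambda T}$ with $\lambda=4r/\nu$:

$$\mathbb P\big(|T|>k(\bar\beta_\sigma+r)\big)\;\le\;2\exp\Big(-\lambda kr+\frac{k\nu\lambda^2}8\Big)=2e^{-2kr^2/\nu}.$$

Choosing $r=\sqrt{\nu\ln(2/\alpha)/(2k)}$ proves (5). Finally, $\bar\beta_\sigma\le\beta_\sigma$ and $\sqrt\nu\le\nu\le1+2k\beta_\sigma$, so (5) implies (1). ∎
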